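# Alternating fast value iteration: Termination and tight bounds for energy games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fast value iteration, the scheme of Cadilhac, Casares and Ohlmann that solves energy games by repeated potential reductions. For $n$ vertices and integer weights bounded by $W$, their main theorem gives $n^2W$ iterations for every sound and complete potential assigner. They left open whether the symmetric, alternating version terminates.

We prove a bound of $O(nW)$ for both versions, on all games, for sound assigners that are *strongly complete*. Positive path iteration (PPI) has this property, and any sound assigner acquires it at linear extra cost per iteration. These bounds use the customary cut-off on large potentials. On games without simple cycles of sum zero, alternating PPI and its dynamic variant need no cut-off and stop within $nW$ rounds, which we show is optimal up to a constant factor. In particular, on seven vertices alternating PPI can take a number of rounds exponential in the input size. Soundness and completeness alone do not make the alternating version terminate.

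## 1 Introduction

**Mean-payoff and energy games.** Two players, Min and Max, build an infinite path in a graph with $n$ vertices, $m$ edges and integer weights of absolute value at most $W$. In the mean-payoff game they compete over the long-run average weight, and in the energy game over the largest partial sum. Both games have optimal positional strategies [8, 2]. The energy value of a vertex is infinite exactly when its mean-payoff value is positive, and energy values can be computed in $O(nmW)$ operations [3].

In 2026, mean-payoff games were shown to be solvable in quasipolynomial time [13] and then in strongly polynomial time. Comin [5] gives an account of the latter result, which is due to OpenAI, and derives explicit bounds, the best being $O(m+n^{58.70})$ operations. The solvers that perform well in practice, such as those of Schewe [14] and of Benerecetti et al. [1], are much simpler iterative methods. This paper is about the convergence of such methods. We claim no better bound for the problem itself.

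**Fast value iteration.** Cadilhac, Casares and Ohlmann [4] describe these solvers through the potential reductions of Gurvich, Karzanov and Khachiyan (GKK) [10]. A *potential assigner* underestimates the energy values, the weights are shifted by this estimate, and the process is repeated. Vertices whose accumulated potential exceeds the *cut-off* $(n-1)W$ are declared won by Max. The main theorem of [4] says that every sound and complete assigner yields the energy values within $n^2W$ iterations. The instances include simple value iteration (SVI), the GKK algorithm, positive path iteration (PPI) and its dynamic variant (DPPI).

The same paper proposes an *alternating* version, in which the assigner is applied in turn to the game and to its dual. On its parity benchmarks, alternating PPI and DPPI are significantly faster than their one-sided counterparts. However, a dual step can undo the work of a primal step, and no termination proof was found. The authors ask whether alternating iterations terminate on simple games, that is, games without simple cycles of sum zero. They note that this is open for every sound and complete assigner other than GKK. They also ask for a superpolynomial lower bound for alternating PPI.

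**Related bounds.** The closest earlier result is Ohlmann's $O(nW)$ bound on the number of GKK iterations over simple games [11]; see also [7]. The GKK algorithm equals its alternating version, so its steps never work against each other. Ohlmann's recent symmetric recursive algorithm [12] lies outside the framework. Exponential lower bounds are known for Schewe's algorithm [9] and for symmetric strategy improvement [15, 6]. In the experiments of [4], alternating PPI solves Friedmann's examples in two iterations.

### Contributions

**(1) A sharper, two-sided meta-theorem.** Call an assigner *strongly complete* if it raises every vertex from which Max can force a positive weight before any negative one. Consider a sound and strongly complete assigner, used with the cut-off on an arbitrary game. We show that the one-sided algorithm computes the energy values within $2nW$ iterations, and that the alternating one computes the signs of the mean-payoff values within $4nW$ rounds (Theorem 2). Every sound assigner can be made strongly complete with $O(m)$ extra operations per step. Without such a change, the order $n^2W$ cannot be improved.

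**(2) Termination of the alternating algorithms.** On simple games, alternating PPI and DPPI stop within $nW$ rounds even without the cut-off (Corollary 11). The reason is that a suitable upper bound on the finite energy values drops at each primal step and survives each dual step (Theorem 8). With the cut-off, we also prove termination on simple games under two other sets of hypotheses, which cover SVI. For arbitrary sound and complete assigners, termination fails (Theorem 12).

**(3) Matching lower bounds.** Alternating PPI and DPPI need $\Omega(nW)$ rounds on some simple games (Theorem 13). For alternating PPI, a seven-vertex game with a single player already takes about $W/3$ rounds. This is exponential in the size of the input when weights are written in binary.

## 2 Preliminaries

A *game* $\mathcal G$ is a finite directed graph $(V,E)$ without sinks, with weights $w:E\to\mathbb Z$ and an owner, Min or Max, for each vertex. We put
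$$n=|V|,\qquad m=|E|,\qquad W=\max(1,\max_e|w(e)|),\qquad D=(n-1)W.$$
The *dual* game $\overline{\mathcal G}$ exchanges the owners and negates the weights. A game is *simple* if none of its simple cycles has sum zero. In a simple game, an infinite path of non-negative edges has infinite sum.

For a sequence of weights $w_0w_1\dots$, let
$$\mathrm{MP}=\limsup_k\frac1k\sum_{i<k}w_i,\qquad \mathrm{En}=\sup_{k\ge0}\sum_{i<k}w_i,\qquad \mathrm{First}^+=\max(w_0,0).$$
Let $\mathrm{En}^+$ be the sum of the weights that precede the first negative one, or of all weights if none is negative. For each of these valuations, both players have positional strategies that are optimal from all vertices [8, 2, 4]. We write $\mathrm{MP}_{\mathcal G}$, $\mathrm{En}_{\mathcal G}$, etc. for the resulting values.

We have $\mathrm{First}^+_{\mathcal G}\le\mathrm{En}^+_{\mathcal G}\le\mathrm{En}_{\mathcal G}$ and $\mathrm{MP}_{\overline{\mathcal G}}=-\mathrm{MP}_{\mathcal G}$. The energy $\mathrm{En}_{\mathcal G}(v)$ is finite if and only if $\mathrm{MP}_{\mathcal G}(v)\le0$ [3]. Each mean-payoff value is the mean of a simple cycle, so in a simple game it is nonzero.

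**Forcing and attractors.** A player *forces at $v$* an edge with some property if either that player owns $v$ and some edge out of $v$ has the property, or the opponent owns $v$ and all edges out of $v$ have it. Unfolding one move gives the following facts.

- **(E1)** Min forces at $v$ an edge with $w(vv')+\mathrm{En}_{\mathcal G}(v')\le\mathrm{En}_{\mathcal G}(v)$. If $\mathrm{En}_{\mathcal G}(v)>0$, Max forces an edge with the reverse inequality.
- **(E2)** If $\mathrm{En}^+_{\mathcal G}(v)=0$, Min forces at $v$ an edge $vv'$ that is negative, or is zero and has $\mathrm{En}^+_{\mathcal G}(v')=0$. Otherwise, Max forces a non-negative edge with $w(vv')+\mathrm{En}^+_{\mathcal G}(v')\ge\mathrm{En}^+_{\mathcal G}(v)$.

A player's *attractor* to $S$ consists of the vertices from which that player can force a visit to $S$. Deleting it leaves a game in which that player's remaining vertices keep all their edges. Hence whatever that player forced at a remaining vertex is still forced.

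**Potential reductions and progress measures.** For $x:V\to\mathbb Z$, the game $\mathcal G_x$ has weights
$$w_x(vv')=w(vv')+x(v')-x(v).$$
Cycle sums are unchanged. A *progress measure* on $X\subseteq V$ is a map $g:X\to\mathbb R_{\ge0}$ such that, at each $v\in X$, Min forces an edge with $v'\in X$ and $w(vv')+g(v')\le g(v)$. By (E1), $\mathrm{En}_{\mathcal G}$ is a progress measure on the set where it is finite. The next lemma is standard [3].

**Lemma 1.** *Let $g$ be a progress measure of $\mathcal G$ on $X$. Then $\mathrm{En}_{\mathcal G}\le g$ on $X$. If $x\le g$ on $X$, then $g-x$ is a progress measure of $\mathcal G_x$ on $X$.*

*Proof.* A path of forced edges from $v$ to $u$ has sum at most $g(v)-g(u)\le g(v)$. For the second claim, subtract $x(v)$ from both sides of the defining inequality. ∎

## 3 Two-sided fast value iteration

### 3.1 Primal and dual steps

Fix an input game $\mathcal G$. The parameters $n,W,D$ and all mean-payoff values refer to this game. A *state* consists of a set $U$ of remaining vertices and a map $x:U\to\mathbb Z$. Its *current game* is $\mathcal H=\mathcal G[U]_x$, where $\mathcal G[U]$ is the game induced on $U$. Initially $U=V$ and $x=0$. A *potential* is a map $U\to\mathbb N\cup\{\infty\}$.

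- A *primal step* with potential $\varphi$ replaces $x$ by $x+\varphi$. It then removes Max's attractor to $\{x=\infty\}$, and outputs $+\infty$ for the removed vertices.
- A *dual step* with potential $\psi$ replaces $x$ by $x-\psi$. It then removes Min's attractor to $\{x=-\infty\}$, and outputs $-\infty$ for the removed vertices.

In a step *with cut-off*, the two target sets are $\{x>D\}$ and $\{x<-D\}$ instead. A dual step for $\mathcal G$ is a primal step for $\overline{\mathcal G}$ in the state $(U,-x)$. Thus every statement below has a dual.

A potential $\varphi$ for a game $\mathcal H$ with weights $w_{\mathcal H}$ is

- *sound* if $\varphi\le\mathrm{En}_{\mathcal H}$;
- *complete* if $\varphi=0$ implies $\mathrm{En}_{\mathcal H}=0$;
- *locally complete* if $\varphi(v)>0$ whenever $\mathrm{First}^+_{\mathcal H}(v)>0$;
- *strongly complete* if $\varphi(v)>0$ whenever $\mathrm{En}^+_{\mathcal H}(v)>0$;
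- *tight* if, at each $v$ with $0<\varphi(v)<\infty$, Max forces an edge with $\varphi(v)\le w_{\mathcal H}(vv')+\varphi(v')$.

The first two notions come from [4]. Strong completeness implies local completeness. This in turn implies completeness, since the zero map is a progress measure when $\mathrm{First}^+_{\mathcal H}=0$. Tightness says that no vertex is raised so far that its best edge becomes negative. It is close to the conditions called $N$-null and $N$-shrinking in [4].

A primal step has one of these properties if $\varphi$ has it in $\mathcal H$, and a dual step has it if $\psi$ has it in $\overline{\mathcal H}$.

### 3.2 The meta-algorithms

A *potential assigner* $\Psi$ maps each game to a potential. It has one of the above properties if all its potentials do. If the input is simple, so are all current games, and $\Psi$ need only be considered on simple games.

- **$\Psi$-FVI** is the algorithm of [4]. It performs primal steps with cut-off, taking $\varphi=\Psi(\mathcal H)$, until $\varphi=0$ or $U=\emptyset$.
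- **$\Psi$-alt** performs *rounds*. A round is a primal step with $\varphi=\Psi(\mathcal H)$, followed by a dual step with $\psi=\Psi(\overline{\mathcal H})$ for the new current game. The algorithm stops when $U=\emptyset$, or after a round with $\varphi=\psi=0$. We consider it both with and without cut-off.

Both algorithms output $x$ on the remaining vertices. We say that $\Psi$-alt is *correct* if its output is $+\infty$, finite or $-\infty$ according as the mean-payoff value is positive, zero or negative.

**Theorem 2.** *Let $\Psi$ be a sound and strongly complete potential assigner.*

1. *On every game, $\Psi$-FVI stops within $2nW$ iterations and outputs $\mathrm{En}_{\mathcal G}$.*
2. *On every game, $\Psi$-alt with cut-off stops within $4nW$ rounds and is correct.*
3. *Suppose also that $\Psi$ is tight and that $\Psi(\mathcal H)$ is infinite wherever $\mathrm{En}^+_{\mathcal H}$ is. Then on every simple game, $\Psi$-alt with or without cut-off stops within $nW$ rounds and is correct.*

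*Remark 3.* Items 1 and 2 are available for any sound assigner $\Psi$ after a small change. The set $\{\mathrm{En}^+_{\mathcal H}>0\}$ is the least set $X$ containing every vertex at which Max forces an edge that is positive, or is zero and enters $X$. It can be computed in $O(m)$ operations, like an attractor. The assigner $\max(\Psi,\mathbf 1_X)$ is sound and strongly complete.

*Example 4 (Simple value iteration).* The assigner $\mathrm{First}^+$ of SVI is sound, tight and locally complete. Take a cycle of $n\ge2$ Max vertices, with one edge of weight $1$ and all others of weight $0$, and add a self-loop of weight $-W$. Each primal step raises one vertex by $1$, which moves the positive edge one place backwards. Dual steps do nothing. The cut-off is first exceeded at primal step $nD+1$. So both versions of SVI take $\Theta(n^2W)$ steps on this game, and local completeness would not suffice in Theorem 2.

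### 3.3 Correctness and termination

We compare $x$ with two fixed functions, which the algorithms do not compute. Let
$$A=\{\mathrm{MP}_{\mathcal G}\le0\},\qquad B=V\setminus A,\qquad h=\mathrm{En}_{\mathcal G}|_A .$$
At each $v\in A$, Min forces an edge with
$$v'\in A\quad\text{and}\quad w(vv')+h(v')\le h(v).\tag{1}$$
Cycles of such edges are non-positive, so $0\le h\le(|A|-1)W$.

Next fix an optimal positional strategy of Max for the mean-payoff game. From $B$ it keeps the play in $B$, and the cycles it allows there have sum at least $1$. For $v\in B$, let $\lambda(v)$ be the least value of $\sum_{e\in\pi}(w(e)-1/n)$ over finite paths $\pi$ from $v$ consistent with this strategy, including the empty path. Simple cycles contribute non-negatively, so the minimum is attained on a path without repeated vertices. Hence
$$-(|B|-1)W-1<\lambda\le0,$$
and at each $v\in B$, Max forces an edge with
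$$v'\in B\quad\text{and}\quad w(vv')+\lambda(v')\ge\lambda(v)+1/n.\tag{2}$$

**Correctness.** The first lemma holds for any order of the steps, with or without cut-off.

**Lemma 5.** *The following hold along any sequence of sound steps.*

- *(a) Primal steps remove only vertices of positive mean-payoff value, and dual steps only vertices of negative mean-payoff value.*
- *(b) In $\mathcal G[U]$, Min forces (1) at each vertex of $A\cap U$, and Max forces (2) at each vertex of $B\cap U$.*
- *(c) We have $x+\mathrm{En}_{\mathcal H}\le h$ on $A\cap U$, and $\mathrm{En}_{\mathcal H}=\infty$ on $B\cap U$.*

*Proof.* Item (c) follows from (b) and the inequality $x\le h$ on $A\cap U$. Indeed, $h-x$ is then a progress measure of $\mathcal H$, and sums along edges satisfying (2) tend to $\infty$.

We prove (b), the inequality $x\le h$, and their duals by simultaneous induction. They hold initially. By symmetry it suffices to show that a primal step preserves all of them.

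Soundness and (c) give $x+\varphi\le h\le D$ on $A\cap U$. So the target set of the step avoids $A$. Since Min can keep the play in $A\cap U$, the removed attractor avoids $A$ as well, which gives (a).

What Max forces survives the removal of his attractor. What Min forces, in (b) or in its dual, concerns only edges inside $A$, and these are untouched. Finally, the dual inequality is a lower bound on $x$, and $x$ has not decreased. ∎

**Termination.** We first show that $x$ drifts upwards on $B$, whatever the sound dual steps do.

**Lemma 6.** *Consider a state reached by sound steps, and a real $c$ such that $f=x-\lambda-c$ is non-negative on $B\cap U$.*

- *(a) For $v\in B\cap U$, if $f(v)<1$ then $\mathrm{En}^+_{\mathcal H}(v)>0$, and if $f(v)<1/n$ then $\mathrm{First}^+_{\mathcal H}(v)>0$.*
- *(b) Any sound step preserves the inequality $x\ge\lambda+c$ on $B\cap U$. After a strongly complete primal step it holds with $c+1$, and after a locally complete one with $c+1/n$.*

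*Proof.* By Lemma 5(b), at each $v\in B\cap U$ Max forces an edge into $B\cap U$ with
$$w_x(vv')\ge 1/n+f(v')-f(v).$$
If $f(v)<1/n$, this edge is positive. If $f(v)<1$, it is non-negative, since its weight is an integer greater than $-1$. If it is zero, then $f(v')\le f(v)-1/n$. So from a vertex with $f<1$, these edges produce a positive weight after finitely many zeros. This proves (a), and the claims about primal steps follow.

The displayed inequality also shows that $f$ is a progress measure of $\overline{\mathcal H}$ on $B\cap U$. A sound dual step therefore has $\psi\le f$ there. ∎

Next we show that strongly complete steps raise the vertices of largest finite energy, provided the edges towards infinite energy are large enough.

**Lemma 7.** *Let $\mathcal H$ be a game, $X$ its set of vertices of finite energy, and $R\ge1$ an integer with $\mathrm{En}_{\mathcal H}\le R$ on $X$. Suppose that every edge from a vertex of energy $R$ to a vertex $v'\notin X$ is positive, or is zero and has $\mathrm{En}^+_{\mathcal H}(v')>0$. Then $\mathrm{En}^+_{\mathcal H}$ is positive at every vertex of energy $R$.*

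*Proof.* Let $Z$ be the set of vertices with $\mathrm{En}_{\mathcal H}=R$ and $\mathrm{En}^+_{\mathcal H}=0$. We check that $g=\mathrm{En}_{\mathcal H}-\mathbf 1_Z$ is a progress measure on $X$. Lemma 1 then gives $Z=\emptyset$.

Outside $Z$, use (E1). At $v\in Z$, Min forces an edge $vv'$ as in (E2), and the hypothesis gives $v'\in X$. If the edge is negative, then $w_{\mathcal H}(vv')+g(v')\le R-1=g(v)$. Otherwise it is zero and $\mathrm{En}^+_{\mathcal H}(v')=0$. Then either $v'\in Z$ or $\mathrm{En}_{\mathcal H}(v')\le R-1$, and in both cases $g(v')\le R-1$. ∎

A dual step may increase the energy of individual vertices. The following theorem shows that a tight one cannot push them above a common ceiling, which each primal step lowers.

**Theorem 8 (Decay of energy values).** *Consider any sequence of sound steps, with or without cut-off, whose primal steps are strongly complete and whose dual steps are tight. If it contains $t$ primal steps, then every finite energy value of the resulting current game is at most $\max(0,D-t)$.*

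*Proof.* By Lemma 5(c), the energy is finite exactly on $A\cap U$. By Lemma 6, in any state reached after $t$ primal steps the map $f=x-\lambda-t$ is non-negative on $B\cap U$.

In such a state, consider an edge from $v\in A\cap U$ to $v'\in B\cap U$. We have
$$w(vv')+\lambda(v')-h(v)>-W-(|B|-1)W-1-(|A|-1)W=-D-1,$$
and therefore
$$w_x(vv')>\big(h(v)-x(v)\big)-(D-t)+f(v')-1.\tag{3}$$

We now argue by induction on the number of steps. Initially the finite energies are given by $h\le D$. Suppose that $e=\mathrm{En}_{\mathcal H}$ is at most $R=\max(0,D-t)$ on $A\cap U$. Recall that $e\le h-x$ there.

*The next step is primal.* No vertex of $A$ is removed, and $e-\varphi$ is a progress measure of the new game on $A\cap U$. This settles the case $R=0$.

Let $R=D-t\ge1$. By (3), an edge from a vertex with $e(v)=R$ to a vertex $v'\in B\cap U$ has weight greater than $f(v')-1$. So it is non-negative. If it is zero, then $f(v')<1$, and Lemma 6(a) gives $\mathrm{En}^+_{\mathcal H}(v')>0$. Thus Lemma 7 applies. By strong completeness, $\varphi\ge1$ wherever $e=R$, and hence $e-\varphi\le R-1$ on $A\cap U$.

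*The next step is dual.* Let $(U',x')$ be the new state, so that $\psi$ is finite and $x'=x-\psi$ on $U'$. It suffices to show that
$$g=\min(e+\psi,\,R)$$
is a progress measure of the new game on $A\cap U'$. Fix $v\in A\cap U'$. Whatever Min forced at $v$ survives the removal of her attractor.

If $e(v)+\psi(v)\le R$, then by (E1) Min forces an edge into $A\cap U'$ with $w_x(vv')+e(v')\le e(v)$. For this edge,
$$w_{x'}(vv')+g(v')\le w_x(vv')+\psi(v)+e(v')\le e(v)+\psi(v)=g(v).$$

Otherwise $e(v)+\psi(v)\ge R+1$, and so $\psi(v)>0$. By tightness, Min forces an edge with $w_{x'}(vv')\le0$. Moreover,
$$h(v)-x'(v)\ge e(v)+\psi(v)\ge D-t+1.$$
By (3), applied in the new state, all edges from $v$ into $B\cap U'$ are therefore positive. Hence $v'\in A\cap U'$, and $w_{x'}(vv')+g(v')\le R=g(v)$. ∎

The last lemma deals with vertices of mean-payoff value zero, which are never removed. It is needed only for games that are not simple.

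**Lemma 9.** *Consider a state reached by sound steps in which all remaining vertices have mean-payoff value zero. Then $R=\max_U(\mathrm{En}_{\mathcal H}+\mathrm{En}_{\overline{\mathcal H}})$ is at most $2D$. If $R\ge1$, a round of two sound and strongly complete steps decreases $R$.*

*Proof.* Lemma 5(c) and its dual give $\mathrm{En}_{\mathcal H}\le D-x$ and $\mathrm{En}_{\overline{\mathcal H}}\le D+x$. So $R\le2D$.

Let $\mathcal H_0,\mathcal H_1,\mathcal H_2$ be the current games before, between and after the two steps. By Lemma 5(a) they have the same vertices. Write $w_i$, $e_i$ and $\bar e_i$ for their weights, energies and dual energies. Applying Lemma 1 to each reduction and to its inverse gives
$$e_1=e_0-\varphi,\qquad \bar e_1\le\bar e_0+\varphi,\qquad \bar e_2=\bar e_1-\psi,\qquad e_2\le e_1+\psi.$$
Hence $e_2+\bar e_2\le e_1+\bar e_1\le R$. Lemma 7 with $X=U$, together with strong completeness, gives $e_1\le R-1$ and $\bar e_2\le R-1$.

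Let $Z=\{e_2+\bar e_2=R\}$. On $Z$ we then have $e_2\ge1$ and $\bar e_1\ge1$. We claim that $g=\bar e_1-\mathbf 1_Z$ is a progress measure of $\overline{\mathcal H_1}$, so that $Z=\emptyset$ by Lemma 1.

Outside $Z$, use (E1). At $v\in Z$ we have $e_2(v)>0$, so Max forces an edge with $w_2(vv')+e_2(v')\ge e_2(v)$. Substitute $e_2(v)=R-\bar e_2(v)$ and $e_2(v')\le R-1+\mathbf 1_Z(v')-\bar e_2(v')$ to obtain
$$-w_2(vv')+\bar e_2(v')-\mathbf 1_Z(v')\le\bar e_2(v)-1.$$
As $w_2(vv')=w_1(vv')-\psi(v')+\psi(v)$, this says that $-w_1(vv')+g(v')\le g(v)$. ∎

*Proof of Theorem 2.* We begin with the outputs. Removed vertices are labelled correctly by Lemma 5(a). If $\Psi(\mathcal H)=0$, completeness and Lemma 5(c) give $B\cap U=\emptyset$. Together with the dual statement, this shows that $\Psi$-alt is correct whenever it stops.

When $\Psi$-FVI stops, we have $U=A$ and $\mathrm{En}_{\mathcal H}=0$. No Max vertex of $A$ has an edge leaving $A$, so $x\ge0$ is a progress measure of $\mathcal G$ on $A$. Thus $h\le x$, and Lemma 5(c) gives $x=h$.

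We now count steps. After $2D+1$ primal steps, Lemma 6 gives $x\ge\lambda+2D+1>D$ on $B\cap U$. If the cut-off is used, all of $B$ has therefore been removed by then.

*Item 1.* There are no dual steps, so Theorem 8 applies. After $2D+1$ iterations we get $\mathrm{En}_{\mathcal H}=0$, and the next potential is zero by soundness. The total is at most $2D+2\le2nW$.

*Item 2.* After $2D+1$ rounds, the observation above and its dual leave only vertices of mean-payoff value zero. By Lemma 9, all energies and dual energies vanish after $2D$ more rounds. The next round has $\varphi=\psi=0$. The total is at most $4D+2\le4nW$.

*Item 3.* Apply Theorem 8 to both $\mathcal G$ and $\overline{\mathcal G}$. From the end of round $D$ on, $\mathrm{En}_{\mathcal H}=0$ on $A\cap U$ and $\mathrm{En}_{\overline{\mathcal H}}=0$ on $B\cap U$. Since the game is simple, the dual energy is infinite on $A\cap U$. By (E1) for the dual game, Max can thus stay in $B\cap U$ forever along non-negative edges. Simplicity gives $\mathrm{En}^+_{\mathcal H}=\infty$ on $B\cap U$, so the next primal step removes this set. Symmetrically, the following dual step removes $A\cap U$. The total is at most $D+1\le nW$. ∎

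## 4 Instances and weaker hypotheses

### 4.1 Positive path iteration and its dynamic variant

PPI uses the assigner $\mathcal H\mapsto\mathrm{En}^+_{\mathcal H}$. It is sound and strongly complete, and it is tight by (E2). On simple games it can be evaluated in $O(m+n\log n)$ operations [4, Sect. 4.1].

DPPI uses an assigner $\Psi_{\mathsf{DPPI}}$, defined on simple games, which satisfies $\mathrm{En}^+_{\mathcal H}\le\Psi_{\mathsf{DPPI}}(\mathcal H)\le\mathrm{En}_{\mathcal H}$ [4, Sects. 4.2 and 4.4]. Appendix A recalls its definition and proves the next lemma. A game is *bipartite* if every edge joins vertices of different owners.

**Lemma 10.** *On simple games, $\Psi_{\mathsf{DPPI}}$ is tight. On simple bipartite games, it equals $\mathrm{En}^+$.*

Both assigners therefore satisfy all the hypotheses of Theorem 2.

**Corollary 11.** *On simple games, alternating PPI and alternating DPPI, with or without cut-off, stop within $nW$ rounds and are correct. Alternating PPI then uses $O(nW(m+n\log n))$ arithmetic operations.*

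### 4.2 Assigners that are not strongly complete

**Theorem 12.** *Let $\Psi$ be sound and let $\mathcal G$ be simple.*

1. *If $\Psi$ is locally complete, then $\Psi$-alt with cut-off stops within $2n^2W$ rounds and is correct.*
2. *If $\Psi$ is complete and tight, then $\Psi$-alt with cut-off stops and is correct.*

*On the other hand, for some sound and complete $\Psi$ and some simple game on two vertices, $\Psi$-alt runs forever, with or without cut-off.*

Item 1 covers alternating SVI, and Example 4 shows that its bound has the right order.

*Proof.* The correctness argument for Theorem 2 used only soundness and completeness.

*Item 1.* By Lemma 6, any vertex of $B$ remaining after $n(2D+1)\le2n^2W$ rounds would have $x\ge\lambda+2D+1>D$. So $B$ has been removed, and dually so has $A$.

*Item 2.* Suppose that the run is infinite. Then $U$ is eventually constant, and the cut-off keeps $x$ within $[-D,D]$. Let $x^+$ and $x^-$ be the coordinatewise upper and lower limits of $x$. Eventually $x^-\le x\le x^+$. Every round has a nonzero potential, so $\delta=\max(x^+-x^-)$ is positive. Let $Z$ be the set where this maximum is attained.

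Each $v\in Z$ is raised to $x^+(v)$ by arbitrarily late primal steps. By tightness, Max forces at $v$ an edge with $x^+(v)\le w(vv')+x^+(v')$. Dually, Min forces an edge with $x^-(v)\ge w(vv')+x^-(v')$. The edge chosen by the owner of $v$ satisfies both inequalities. Subtracting them shows that $v'\in Z$ and that both are equalities. Following these edges inside $Z$ yields a simple cycle of sum zero, a contradiction.

*The counterexample.* Order the vertices, and let $\Psi(\mathcal H)$ be the indicator of the first vertex of positive energy, or zero if there is none. This assigner is sound and complete. Take two vertices $a<b$, with edges $ab$ and $ba$ of weights $1$ and $-2$. The primal step raises $a$ by $1$, which stays below $D=2$. All dual energies are infinite, so the dual step lowers $a$ by $1$. The state is then the initial one. ∎

## 5 Lower bounds

**Theorem 13.** *For all integers $k\ge1$ and $W\ge8$, there is a simple game with $4k+3$ vertices, all owned by Max, and largest absolute weight $W$, on which alternating PPI performs at least $\lfloor(kW-5)/3\rfloor$ rounds. The same bound holds for alternating DPPI on a simple game with $8k+13$ vertices and largest absolute weight $W$. Both statements hold with or without cut-off.*

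*Proof.* **Seven vertices.** Let $\Gamma$ have the Max vertices $a$ and $p_i,q_i,c_i$ for $i\in\{0,1\}$, and the edges
$$a\xrightarrow{-1}q_i,\qquad p_i\xrightarrow{0}a,\qquad q_i\xrightarrow{0}a,$$
$$c_i\xrightarrow{0}p_i,\qquad c_i\xrightarrow{-1}q_i,\qquad p_i\xrightarrow{-3}c_{1-i},\qquad q_i\xrightarrow{-1}c_{1-i}.$$
No edge is positive and the zero edges form no cycle, so all cycles are negative. Let $\Gamma(i,K)=\Gamma_y$, where $y$ equals $K$ at $c_i$ and $0$ elsewhere.

We claim that for $K\ge7$, one round turns $\Gamma(i,K)$ into $\Gamma(1-i,K-3)$. By symmetry take $i=0$. The round proceeds as follows.

| | $a$ | $p_0$ | $q_0$ | $c_0$ | $p_1$ | $q_1$ | $c_1$ |
|---|---|---|---|---|---|---|---|
| $y$ | $0$ | $0$ | $0$ | $K$ | $0$ | $0$ | $0$ |
| $\varphi$ | $0$ | $0$ | $0$ | $0$ | $K-3$ | $K-1$ | $K-3$ |
| $\psi$ | $0$ | $0$ | $0$ | $K$ | $K-3$ | $K-1$ | $0$ |
| $y+\varphi-\psi$ | $0$ | $0$ | $0$ | $0$ | $0$ | $0$ | $K-3$ |

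To check $\varphi$, note that in $\Gamma_y$ all edges out of $a$ and $c_0$ are negative. The only non-negative edges out of $p_0$ and $q_0$ are their zero edges to $a$. The edges $p_1c_0$ and $q_1c_0$ have weights $K-3$ and $K-1$. The only non-negative edge out of $c_1$ is the zero edge to $p_1$.

To check $\psi$, consider $\Gamma_{y+\varphi}$. The edges $aq_1$, $p_0c_1$, $q_0c_1$ and $c_1q_1$ have the positive weights $K-2$, $K-6$, $K-4$ and $1$. So $\psi$ vanishes at $a,p_0,q_0,c_1$. The edges out of the other three vertices are non-positive, and in the dual game we get
$$\psi(c_0)=\min(K,K+1),\qquad\psi(p_1)=\min(K-3,\psi(c_0)),\qquad\psi(q_1)=\min(K-1,\psi(c_0)).$$
This proves the claim. Without cut-off, the run on $\Gamma(0,K)$ thus lasts at least $\lfloor(K-4)/3\rfloor$ rounds.

**Spreading the weights.** Let $K=kW-1$. In $\Gamma(0,K)$, the edges $p_1c_0$, $q_1c_0$, $c_0p_0$ and $c_0q_0$ have weights $K-3$, $K-1$, $-K$ and $-K-1$. Replace each by a path of $k$ edges with the same sum. Use weights in $[0,W]$ for the first two paths and in $[-W,0]$ for the last two. The new vertices belong to Max.

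The first round gives the seven old vertices the potentials in the table. Indeed, in the primal step the negative paths receive $0$, and each inner vertex of a positive path receives the sum of the rest of its path. In the dual step, each inner vertex of a negative path receives the absolute value of the sum of the rest of its path, and the inner vertices of the positive paths receive $\psi(c_0)=K$.

After this round, every edge out of a new vertex has weight zero. A vertex whose only outgoing edge is zero receives the same potential as its successor, in primal and dual steps alike, so that edge stays zero. The remaining rounds therefore act on the old vertices as before. This gives at least $\lfloor(kW-5)/3\rfloor$ rounds.

During these rounds, the accumulated potential $x$ lies in $[-K,0]$ at $c_0$ and in $[0,K]$ at the other old vertices. At a new vertex it is either $0$, or the value of $x$ at the end of its path plus the initial sum of the rest of that path. These two terms have opposite signs. Hence $|x|\le K+1\le D$, and the cut-off is never triggered.

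**DPPI.** The game just built has $4k+10$ edges. Replace each edge $vv'$ by $v\to d\to v'$, with weights $w(vv')$ and $0$, where $d$ is a new Min vertex. As above, $d$ always receives the potential of $v'$, so the run of alternating PPI is unchanged on the other vertices. All current games and their duals are now simple and bipartite. By Lemma 10, alternating DPPI has the same run. ∎

On the first family, one-sided PPI stops within $n$ iterations. After $j$ iterations, $x(v)$ is at least the sum of any path of at most $j$ edges from $v$. Since all cycles are negative, $x$ equals the energy after $n-1$ iterations. Alternation can therefore cause an exponential slowdown.

## 6 Conclusion and future work

For sound and strongly complete assigners, fast value iteration with cut-off takes $O(nW)$ steps in both its one-sided and its alternating form. On simple games, alternating PPI and DPPI terminate without any cut-off, in $\Theta(nW)$ rounds in the worst case. We close with two questions.

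**Other schedules.** Theorem 8 allows primal and dual steps in any order, whereas our lower bound relies on strict alternation.

*Question 14.* Is there an efficiently computable rule for choosing between primal and dual PPI steps that solves simple games in a number of steps polynomial in $n$ and $\log W$?

**Parity games.** The slow runs of Section 5 wear down a large weight by a constant amount per round. We do not know whether the weights obtained from priorities can produce this effect.

*Question 15.* Does alternating PPI need superpolynomially many rounds on the standard encodings of parity games?

## A Properties of the DPPI assigner

Let $\mathcal H$ be a simple game with weights $w$, and let $N$ be the set of vertices at which Min forces a negative edge. The potential $\varphi=\Psi_{\mathsf{DPPI}}(\mathcal H)$ of [4, Sect. 4.2] is computed as follows.

Set $\varphi=0$ on $N$, and let $F$ consist of the other vertices. Each $v\in F$ has an *escape value*.

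- For a Min vertex, it is the minimum of $w(vv')+\varphi(v')$ over its edges leaving $F$, or $\infty$ if there are none.
- For a Max vertex, it is $\infty$ if $v$ has a non-negative edge into $F$. Otherwise it is the maximum of $w(vv')+\varphi(v')$ over its edges leaving $F$.

While the least escape value $\mu$ is finite, pick a Min vertex attaining $\mu$ if there is one, and otherwise a Max vertex of largest finite escape value. Assign it its escape value as potential and delete it from $F$. At the end, set $\varphi=\infty$ on $F$. Ties may be broken arbitrarily.

*Proof of Lemma 10.* All edges out of Min vertices of $F$ are non-negative. We first observe that $\mu$ never decreases. Suppose that $v$ is deleted, so that $\varphi(v)\ge\mu$. A Min vertex $u$ can only gain the candidate $w(uv)+\varphi(v)\ge\mu$. A finite escape value of a Max vertex $u$ cannot decrease. An infinite one becomes finite only if $uv$ is a non-negative edge, and it is then at least $\mu$. Consequently:

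> $(\ast)$ When a Min vertex $v$ is deleted, every vertex still in $F$ ends with potential at least $\varphi(v)$.

*Tightness.* A deleted Max vertex $v$ has an edge with $\varphi(v)=w(vv')+\varphi(v')$. For a deleted Min vertex $v$, every edge satisfies $\varphi(v)\le w(vv')+\varphi(v')$. This holds by definition if the edge left $F$ when $v$ was picked, and by $(\ast)$ otherwise.

*Bipartite games.* We claim that at each $v$ with $\varphi(v)>0$, Max forces a non-negative edge with $\varphi(v)\le w(vv')+\varphi(v')$.

If $\varphi(v)=\infty$, he forces a non-negative edge into the final set $F$, because the escape value of $v$ is infinite. For a deleted Min vertex, the claim was just proved. For a deleted Max vertex, the edge defining $\varphi(v)$ leads either to $N$ or to a Min vertex deleted earlier. In the first case $\varphi(v')=0$, and in the second $\varphi(v')\le\varphi(v)$ by $(\ast)$. So its weight $\varphi(v)-\varphi(v')$ is non-negative.

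Let Max follow these edges from $v$. Either the play reaches a vertex of potential $0$ along non-negative edges of total weight at least $\varphi(v)$, or it follows non-negative edges forever and has infinite sum. Thus $\varphi\le\mathrm{En}^+_{\mathcal H}$. The reverse inequality was recalled in Section 4.1. ∎
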